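# Optimal Bernstein degree and arithmetic resonances for the lower-tail Spearman's rho curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower-tail Spearman's rho curve can be estimated by integrating the empirical Bernstein copula, and the degree $m=\lfloor n^{2/3}\rfloor$ has been recommended for this purpose. This paper determines which degree minimizes the mean integrated squared error (MISE). For every copula with nonzero Spearman's rho, and with no smoothness assumption, the rule $m=\lfloor n^{2/3}\rfloor$ is eventually worse than no smoothing. Under standard smoothness conditions, we obtain the second-order risk along arbitrary diverging degree sequences. It depends on the arithmetic of $m$ and $n$: each relation $qm=an+j$ with bounded integers contributes its own explicit term. If the smoothing bias does not vanish, the optimal degree grows at least linearly in $n$, and we compute the gain it achieves. Under an explicit nondegeneracy condition, the exact minimizer lies on finitely many lines $m=(an+j)/q$ for all large $n$, and the rescaled gain is asymptotically periodic in $n$. For the global Spearman's rho of the Farlie–Gumbel–Morgenstern copula with parameter $1$, the optimal degree is eventually $n/3$ if $3$ divides $n$, $n/2$ for the other even $n$, and $n$ otherwise. Checkerboard interpolation removes the arithmetic effects and leads to a closed-form optimal degree.

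## 1. Introduction

Dependence between small values of two variables may differ considerably from their overall dependence. Schmid and Schmidt [14] measure it by restricting the integral that defines Spearman's rho $\rho_S$ to a corner of the unit square. For a copula $C$, their curve is

$$
\rho(p)=\frac{\int_{[0,p]^2}C(u,v)\,du\,dv-p^4/4}{D(p)},\qquad D(p)=\frac{p^3}{3}-\frac{p^4}{4},\qquad p\in(0,1],
$$

and $\rho(1)=\rho_S$. They estimate it by substituting the empirical copula for $C$.

Lyu, Ouimet and Susam [10] substitute instead the empirical Bernstein copula of Sancetta and Satchell [13]. They show that the first-order limit is unchanged when the degree satisfies $\sqrt n/m\to0$. Their theory therefore does not distinguish between admissible degrees, and they adopt $m=\lfloor n^{2/3}\rfloor$ as a default. Their simulations show two features that first-order theory cannot describe. For several copulas, smoothing helps at $n=50$ but hurts at $n=200$. Also, the MISE changes abruptly near $m=n$, which they attribute to the alignment of the Bernstein grid with the grid of ranks. This suggests a question: which degree minimizes the MISE, and does grid alignment still affect the answer in large samples?

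The exponent $2/3$ comes from pointwise estimation. Janssen et al. [5] showed that smoothing lowers the variance of the empirical copula at a point by a term of order $n^{-1}m^{-1/2}$, at the price of a squared bias of order $m^{-2}$. Leblanc [8] studied the same trade-off for distribution functions. The degree prior for the empirical checkerboard Bernstein copula of Lu and Ghosh [9] also uses exponents of at most $2/3$. Segers et al. [16] proved that the empirical Bernstein copula is a copula exactly when $m$ divides $n$, and they observed a periodic effect of divisibility in simulations with $m=\lceil n/3\rceil$. Kojadinovic and Yi [6] proposed smoothers that avoid this defect.

Less is known about integral functionals. Kozek and Jersky [7] related the variance reduction from kernel smoothing to jumps of the influence function or of its derivative. Coblenz et al. [1] studied kernel-smoothed bootstrap estimators of copula functionals. Exact formulas for association measures of Bernstein copulas are collected by Rockel [11]. We know of no second-order risk expansion for a Bernstein plug-in estimator of Spearman's rho, even at $p=1$, and of no limit theorem for the effect of grid alignment.

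This paper provides both, and uses them to locate the optimal degree. The comparison is in the spirit of Hodges and Lehmann [3]. After integration over $[0,p]^2$, the term of order $n^{-1}m^{-1/2}$ is replaced by one of order $(nm)^{-1}$, so the balance with the squared bias moves to $m\asymp n$. At that scale, the error from rounding ranks to the Bernstein grid is as large as the effect of smoothing. This error averages out unless $m/n$ is within $O(1/n)$ of a fixed rational number. We call the exceptions *resonances*, and we show that the optimal degree is attracted to them.

Section 2 gives the risk expansions. Section 3 treats the optimal degree, and Section 4 works out examples. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Second-order risk of the Bernstein-smoothed estimator

### 2.1. The estimator and its risk

All estimators below depend only on ranks, so we may assume that the observations $(U_i,V_i)$, $i=1,\dots,n$, are independent copies of $(U,V)\sim C$. Let $\widehat U_i$ and $\widehat V_i$ be the marginal ranks divided by $n$, and let $C_n$ be their joint empirical distribution function. Put $\Pi(u,v)=uv$, $P_{k,m}(u)=\binom mk u^k(1-u)^{m-k}$, and

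$$
B_m(f)(u,v)=\sum_{k,\ell=0}^m f(k/m,\ell/m)P_{k,m}(u)P_{\ell,m}(v).
$$

The estimator $\widehat\rho_{m,n}(p)$ replaces $C$ by $B_m(C_n)$ in $\rho(p)$. The unsmoothed estimator $\widehat\rho_{\infty,n}(p)$ replaces $C$ by $C_n$.

Fix $p_0\in(0,1)$ and a nonzero finite measure $\nu$ on $[p_0,1]$. Define

$$
\mathsf{MISE}_n(m)=\int\mathsf E\{\widehat\rho_{m,n}(p)-\rho(p)\}^2\,\nu(dp),\qquad \omega(dp)=\frac{\nu(dp)}{D(p)^2}.
$$

Lebesgue measure on $[0.05,1]$ gives the criterion of [10], and the point mass $\delta_1$ gives the mean squared error for $\rho_S$. We call $\nu$ *regular* if its restriction to $[p_0,1)$ is absolutely continuous.

The following functions depend on $p$, which is omitted from the notation:

$$
\psi(u)=(p-u)_+,\quad g_1(u)=\mathsf E\{\psi(V)\mid U=u\},\quad g_2(u)=\mathsf E\{\psi(U)\mid V=u\},\quad g=g_1+g_2 .
$$

Conditional expectations are computed from fixed regular conditional distributions. For a bounded function $\sigma$ on $[0,1]$, set

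$$
L_\sigma f=\frac{p(1-p)}2f(p)+\int_0^p\Big\{u-\frac12-\sigma(u)\Big\}f(u)\,du,\qquad b_\sigma(p)=L_\sigma g,\qquad \alpha_\sigma=\int b_\sigma^2\,d\omega .
$$

The subscript $0$ refers to $\sigma\equiv0$.

### 2.2. Asymptotic properties

The first result covers the rules $m=\lfloor cn^{2/3}\rfloor$ examined in [10]. It holds for all copulas, including singular ones.

**Theorem 2.1 (The default degree oversmooths).** *Let $C$ be any copula and let $\nu$ be regular. If $m\to\infty$ and $m=O(n^{2/3})$, then*

$$
\mathsf{MISE}_n(m)-\mathsf{MISE}_n(\infty)=\frac{\alpha_0+o(1)}{m^2}.
$$

*Moreover, $\alpha_0>0$ whenever $\rho_S\ne0$ and $1$ belongs to the support of $\nu$.*

To interpret this loss, introduce the influence function

$$
h(u,v)=\psi(u)\psi(v)-\int_{u\wedge p}^pg_1(s)\,ds-\int_{v\wedge p}^pg_2(s)\,ds-h_0,
$$

where the constant $h_0$ makes $\mathsf Eh(U,V)=0$. Lemma A.3 gives $\mathsf{MISE}_n(\infty)=\Sigma/n+O(n^{-3/2})$ with $\Sigma=\int\mathsf{Var}(h)\,d\omega$. If $\Sigma>0$, using $m=\lfloor n^{2/3}\rfloor$ therefore costs as much as discarding $\{\alpha_0/\Sigma+o(1)\}n^{2/3}$ observations.

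For larger degrees we use two smoothness conditions. The first is the usual one for empirical copula processes [10, 15].

**Assumption 1.** The partial derivatives $\dot C_1$ and $\dot C_2$ exist and are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$, respectively.

Under this assumption, we take $\dot C_1(u,\cdot)$ and $\dot C_2(\cdot,v)$ as the conditional distribution functions.

**Assumption 2.** The functions $g_1$ and $g_2$ are continuously differentiable on $(0,1)$, and $u(1-u)|g_i'(u)|$ is bounded uniformly in $u$ and $p$ for $i=1,2$.

Since $g_1(u)=\int_0^p\dot C_1(u,v)\,dv$, Assumption 2 follows from Condition 4.1 of Segers [15]. Both assumptions hold for the Farlie–Gumbel–Morgenstern (FGM) and Frank copulas, the nondegenerate Gaussian copulas, and the Clayton copulas with positive parameter.

Write $h$ for $h(U,V)$, and put $H_1(u)=\mathsf E(h\,\mathbf 1\{U\le u\})$ and $H_2(v)=\mathsf E(h\,\mathbf 1\{V\le v\})$. Define

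$$
\gamma_1(u)=\mathsf{Cov}\{h,\psi(V)\mid U=u\}-g_1'(u)H_1(u)-\mathsf E[\mathbf 1\{V\le p\}H_2(V)\mid U=u].
$$

Define $\gamma_2$ by exchanging the coordinates, and let $\gamma=\gamma_1+\gamma_2$. Because $|H_i(u)|\le\|h\|_\infty\min(u,1-u)$, Assumptions 1 and 2 make $\gamma$ continuous on $(0,1)$ and bounded uniformly in $p$. Finally, set

$$
c(p)=b_0(p)-\frac12\int_0^pg(u)\,du+\int_{[0,p]^2}(C-\Pi)\,dC,\qquad \mu_\sigma(p)=L_\sigma\gamma,
$$

$$
\beta_\sigma=-\int(c\,b_\sigma+\mu_\sigma)\,d\omega,\qquad Q_\sigma(x)=\alpha_\sigma x^2-2\beta_\sigma x .
$$

The quantity $c(p)/\{nD(p)\}$ is the leading bias of the unsmoothed estimator.

We now classify degree sequences $m=m(n)\to\infty$, where $n$ may run along a subsequence. Let $\operatorname{fr}(x)=x-\lfloor x\rfloor$.

- The sequence is **nonresonant** if $\operatorname{dist}(qm,n\mathbb Z)\to\infty$ for every integer $q\ge1$. Its *profile* is $\sigma\equiv0$.
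- It is **resonant of type $(q,j)$**, for fixed integers $q\ge1$ and $j$, if $qm=a_nn+j$ with integers $a_n$ coprime to $q$. Its *profile* is

$$
\sigma_{q,j}(u)=\frac1q\Big\{\operatorname{fr}(-ju)-\frac12\Big\}.
$$

Every sequence has a subsequence of one of these two kinds. Indeed, if it is not nonresonant, then $q'm=a_n'n+j'$ along a subsequence with $q'$, $j'$ and $\gcd(a_n',q')$ fixed, and we may divide by this common divisor. Sequences with $m=o(n)$, or with $m/n$ tending to an irrational number, are nonresonant.

**Theorem 2.2 (Second-order risk).** *Suppose that Assumptions 1 and 2 hold and that $m\to\infty$ has profile $\sigma$. Then*

$$
n^2\{\mathsf{MISE}_n(m)-\mathsf{MISE}_n(\infty)\}=Q_\sigma(n/m)+o(1+n^2/m^2).
$$

The rescaled risk thus follows the smooth curve $Q_0(n/m)$, with additional spikes at rational values of $m/n$. As in Thomae's function, a spike at denominator $q$ has size $O(1/q)$. The irregularity near $m=n$ reported in [10] corresponds to $q=1$: each sequence $m=n+j$ has its own limit $Q_{\sigma_{1,j}}(1)$.

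## 3. Optimal choice of the Bernstein degree $m$

### 3.1. Linear growth and locking

Let $m_n^*$ be any minimizer of $\mathsf{MISE}_n$ over $\{1,2,\dots\}\cup\{\infty\}$. A minimizer exists because $\mathsf{MISE}_n(m)\to\mathsf{MISE}_n(\infty)$ as $m\to\infty$. Under independence, $m=1$ estimates the curve without error [10]. The next condition excludes such cases.

**Assumption 3.** We have $\alpha_0>0$, and for each fixed $m$ the function $p\mapsto\int_{[0,p]^2}\{B_m(C)-C\}$ is not $\nu$-almost everywhere zero.

**Proposition 3.1.** *Assumption 3 holds if $1$ belongs to the support of $\nu$, $C\ne\Pi$, and $C$ is either concave in each argument or convex in each argument.*

This covers all members of the families listed after Assumption 2, other than $\Pi$.

Consider triples $t=(a,q,j)$ of integers with $a,q\ge1$ coprime. Say that $t$ is *available at $n$* if $q$ divides $an+j$. Define

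$$
\mathcal G_t=-Q_{\sigma_{q,j}}(q/a),\qquad \mathcal G_*=\frac{(\beta_0)_+^2}{\alpha_0},\qquad \mathcal G(n)=\max\Big\{\mathcal G_*,\ \sup_{t\text{ available at }n}\mathcal G_t\Big\}.
$$

Here $\mathcal G_t$ is the rescaled gain from the degree $(an+j)/q$, and $\mathcal G_*$ is the best gain without resonance. When $\beta_0>0$, put $x_0=\beta_0/\alpha_0$ and

$$
\Phi(u)=\int_{\{p>u\}}\big[\{c(p)+x_0b_0(p)\}g(u)+\gamma(u)\big]\,\omega(dp),\qquad u\in(0,1).
$$

This function measures how the risk responds to rounding errors at relative rank $u$.

**Theorem 3.2 (Optimal degree).** *Suppose that Assumptions 1–3 hold.*

*(i) The sequence $\mathcal G(n)$ is bounded, $\liminf m_n^*/n>0$, and*

$$
\mathsf{MISE}_n(m_n^*)=\mathsf{MISE}_n(\infty)-\frac{\mathcal G(n)+o(1)}{n^2}.
$$

*If $\beta_0>0$, then also $\limsup m_n^*/n<\infty$.*

*(ii) For each $\eta>0$, the set $\mathcal T_\eta=\{t:\mathcal G_t\ge\mathcal G_*+\eta\}$ is finite. For all sufficiently large $n$ with $\mathcal G(n)\ge\mathcal G_*+\eta$, we have exactly*

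$$
m_n^*=\frac{an+j}{q}
$$

*for some $t=(a,q,j)\in\mathcal T_\eta$ with $\mathcal G_t=\mathcal G(n)$.*

For each $n$, the lines in part (ii) contain only a bounded number of degrees. The next theorem shows that the optimum is nevertheless found among them.

**Theorem 3.3 (Locking).** *Suppose that Assumptions 1–3 hold and that $\beta_0>0$.*

*(i) Assume that $\Phi(u)\ne\Phi(1-u)$ on a set of positive measure. For each $\delta>0$ there is an $\eta>0$ such that $\mathcal G(n)\ge\mathcal G_*+\eta$ on a periodic set of integers of density at least $1-\delta$.*

*(ii) Assume that $\nu$ is regular, that $C$ has a twice continuously differentiable density on $[0,1]^2$, and that $\Phi(0+)\ne\Phi(1-)$. Then $\inf_n\mathcal G(n)>\mathcal G_*$. Consequently, $\mathcal G(n)$ is periodic, and finitely many lines $m=(an+j)/q$ contain $m_n^*$ for all sufficiently large $n$.*

The reason is that moving $m/n$ from $1/x_0$ to a nearby rational number has a quadratic cost. The resonance at that number has a linear effect, whose sign can be chosen through the sign of $j$.

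### 3.2. Comparison with the empirical checkerboard Bernstein copula

Let $C_n^{\rm cb}$ spread the mass of $C_n$ at $(\widehat U_i,\widehat V_i)$ uniformly over $(\widehat U_i-1/n,\widehat U_i]\times(\widehat V_i-1/n,\widehat V_i]$. Then $B_m(C_n^{\rm cb})$ is the estimator of Lu and Ghosh [9] with equal deterministic degrees. Let $\mathsf{MISE}^{\rm cb}_n(m)$ be the risk of the corresponding curve, and let $m_n^{\rm cb}$ minimize it over $\{1,2,\dots\}\cup\{\infty\}$. Put

$$
d(p)=\frac12\int_0^pg(u)\,du,\qquad \beta^{\rm cb}=\beta_0-\int b_0(p)\,d(p)\,\omega(dp).
$$

**Theorem 3.4 (Checkerboard interpolation removes the resonances).** *Under Assumptions 1 and 2, there is a constant $\Lambda=\Lambda(C,\nu)$ such that, for every sequence $m\to\infty$,*

$$
n^2\{\mathsf{MISE}^{\rm cb}_n(m)-\mathsf{MISE}_n(\infty)\}=\Lambda+\alpha_0\frac{n^2}{m^2}-2\beta^{\rm cb}\frac nm+o(1+n^2/m^2).
$$

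*If Assumption 3 also holds, then $n/m_n^{\rm cb}\to(\beta^{\rm cb})_+/\alpha_0$. For $\nu=\delta_1$, this reads*

$$
\frac{n}{m_n^{\rm cb}}\to\frac{\{\varsigma^2-3\rho_S(\rho_S-\tau)\}_+}{2\rho_S^2},
$$

*where $\tau$ is Kendall's tau and $\varsigma^2$ is the asymptotic variance of $\sqrt n\,\widehat\rho_{\infty,n}(1)$.*

## 4. Examples

### 4.1. Independence

For $C=\Pi$, we have $h(u,v)=\{\psi(u)-p^2/2\}\{\psi(v)-p^2/2\}$ and $H_1=H_2=0$. Hence

$$
g=p^2,\quad \gamma=D(p)(2\psi-p^2),\quad c=-\frac{p^3}2,\quad b_0=0,\quad \mu_0=-D(p)\Big(\frac{p^2}2-\frac{p^3}3\Big).\tag{4.1}
$$

The empirical beta copula, $m=n$, has profile $\sigma\equiv-1/2$. For the criterion of [10], Theorem 2.2 gives

$$
n^2\{\mathsf{MISE}_n(n)-\mathsf{MISE}_n(\infty)\}\to-\int_{0.05}^1\Big\{\frac{36}{(4-3p)^2}+\frac4{4-3p}\Big\}dp\approx-10.68 .
$$

At $n=200$, this predicts a difference of $-2.7\times10^{-4}$. The four independence rows of the common-sample comparison in [10] average $-2.4\times10^{-4}$.

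### 4.2. Weak dependence

**Proposition 4.1.** *Let $\nu$ be Lebesgue measure on $[p_0,1]$. Let $C^\circ\ne\Pi$ have a twice continuously differentiable density on $[0,1]^2$, and be concave in each argument or convex in each argument. For all sufficiently small $\theta>0$, the copula $(1-\theta)\Pi+\theta C^\circ$ satisfies every hypothesis of Theorem 3.3(ii). Moreover, $1/x_0\asymp\theta^2$ as $\theta\downarrow0$.*

In particular, the optimal degree locks for the FGM copula $uv\{1+\theta(1-u)(1-v)\}$ whenever $|\theta|>0$ is small. The order $\theta^2$ also reconciles Theorem 2.1 with the gains observed in [10]. Under weak dependence, $n/x_0$ exceeds $n^{2/3}$ only when $n$ is at least of order $\theta^{-6}$.

### 4.3. An exact optimal degree

**Proposition 4.2.** *Let $C(u,v)=uv\{1+(1-u)(1-v)\}$ and $\nu=\delta_1$. For all sufficiently large $n$, the optimal degree is unique and*

$$
m_n^*=\begin{cases}n/3,& n\equiv0,3\pmod 6,\\ n/2,& n\equiv2,4\pmod6,\\ n,& n\equiv1,5\pmod 6.\end{cases}
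$$

Thus $m_n^*/n$ need not converge, even for a polynomial copula.

## 5. Summary and outlook

The degree $n^{2/3}$, which is optimal for estimating a copula at a point, is asymptotically too small for the lower-tail Spearman's rho curve. Under Assumptions 1–3, the best degree is at least proportional to $n$ and lowers the MISE by $O(n^{-2})$. Grid alignment acts at this same order and can determine the minimizer exactly. The checkerboard version has a smooth second-order risk, which makes it the easier estimator to tune.

These results concern deterministic degrees, a fixed copula, and thresholds bounded away from zero. They do not say how large $n$ must be before locking occurs. A data-driven degree would add covariance terms that are not covered here. Other open cases are local alternatives to independence, thresholds tending to zero, and degrees beyond $n^{2/3}$ for copulas that violate Assumption 2.

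## Appendix A. Proof of the main results

Constants $K$ do not depend on $m$, $n$ or $p$. Terms $o(\cdot)$ refer to fixed $p$. Put

$$
\varepsilon=\frac1m+\frac1n,\qquad [f]=\frac1n\sum_{r=1}^nf(r/n),\qquad w(u)=(1+\sqrt m\,|u-p|)^{-2},
$$

except that $w\equiv0$ when $p=1$. Then $[w]\le2m^{-1/2}+n^{-1}$. Functions defined only on $(0,1)$ are set to zero at $1$. Write

$$
A=\int_{[0,p]^2}C=\mathsf E\,\psi(U)\psi(V),\qquad A_n=\int_{[0,p]^2}C_n=\frac1n\sum_i\psi(\widehat U_i)\psi(\widehat V_i).
$$

Let $\Delta_n$ be the larger of the two marginal Kolmogorov distances. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathsf P(\Delta_n>t)\le4e^{-2nt^2}$. We also use [15, Proposition 3.1]: under Assumption 1, $\sqrt n(C_n-C)$ converges weakly in $\ell^\infty([0,1]^2)$ to a process with continuous paths.

### A.1. The Bernstein scores

**Lemma A.1.** *Let $m\to\infty$ have profile $\sigma$, and put $y_r=\operatorname{fr}(-mr/n)$. For every Riemann integrable $f$,*

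$$
\frac1n\sum_{r=1}^n\Big(y_r-\frac12\Big)f(r/n)\to\int_0^1\sigma f .
$$

*Proof.* We apply Weyl's criterion to the uniform law on the points $(r/n,y_r)$ of the torus. Its Fourier coefficient at $(j',q')$ is $\mathbf 1\{q'm\equiv j'\pmod n\}$. In the nonresonant case, this vanishes eventually for each $(j',q')\ne(0,0)$, so the limit is Lebesgue measure.

In the resonant case, $q'm=a'n+j'$ implies $(q'a_n-qa')n=qj'-q'j$. For large $n$ both sides vanish, and coprimality makes $(j',q')$ an integer multiple of $(j,q)$. Every such multiple satisfies the congruence. The limit is therefore Haar measure on $\{(u,y):ju+qy\in\mathbb Z\}$. Under this measure, $u$ is uniform and, given $u$, the variable $y$ is uniform on the points $\{\operatorname{fr}(-ju)+i\}/q$, $0\le i<q$. Their mean is $1/2+\sigma_{q,j}(u)$.

The discontinuity of the integrand at $y=0$ has limiting mass zero, except for resonances with $j=0$. In that case all $y_r$ lie in $\{0,1/q,\dots,(q-1)/q\}$, and on this set $y$ agrees with a continuous function on the circle. ∎

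**Lemma A.2.** *We have $\int_{[0,p]^2}B_m(C_n)=n^{-1}\sum_i(\psi+e)(\widehat U_i)\,(\psi+e)(\widehat V_i)$, where $e=\kappa+s+\varrho$ and*

$$
s(u)=\frac{u-\operatorname{fr}(-mu)}{m+1}\mathbf 1\{u\le p\},\qquad 0\le\kappa\le\frac{Kw}{\sqrt m},\qquad |\kappa'|\le Kw,\qquad |\varrho|\le\frac{Kw}m .
$$

*The function $\kappa$ is Lipschitz, vanishes at $0$ and $1$, and has integral $p(1-p)/\{2(m+1)\}$. If $m\to\infty$ has profile $\sigma$ and $f$ is bounded and continuous on $(0,1)$, then*

$$
[ef]=m^{-1}L_\sigma f+o(\varepsilon).\tag{A.1}
$$

*Proof.* Let $(m+1)\Xi$ be binomial with parameters $(m+1,p)$, and set $\phi(x)=\mathsf E(\Xi-x)_+$. Since $\int_0^pP_{k,m}=\mathsf P\{(m+1)\Xi>k\}/(m+1)$, the score of a normalized rank $u$ is

$$
\sum_{k\ge mu}\int_0^pP_{k,m}=\phi(u^+),\qquad u^+=\frac{\lceil mu\rceil}{m+1}=u+\frac{\operatorname{fr}(-mu)-u}{m+1}.
$$

This gives the representation with

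$$
\kappa=\phi-\psi,\qquad \varrho(u)=-\int_u^{u^+}\big[\mathsf P(\Xi>x)-\mathbf 1\{u\le p\}\big]dx .
$$

If $p=1$, both functions vanish. Otherwise, $\kappa(x)$ equals $\mathsf E(x-\Xi)_+$ for $x\le p$ and $\mathsf E(\Xi-x)_+$ for $x\ge p$. The bounds follow from $|u^+-u|\le1/m$ and $\mathsf P(|\Xi-p|\ge t)\le2e^{-2mt^2}$. Also $\int_0^1\kappa=\mathsf{Var}(\Xi)/2$.

Since $\kappa$ is unimodal, $[\kappa]=\int\kappa+O(m^{-1/2}n^{-1})$. Outside any fixed neighborhood of $p$, we have $\kappa=O(m^{-3/2})$. Hence $[\kappa f]=p(1-p)f(p)/(2m)+o(\varepsilon)$. Finally, $[|\varrho|]=o(\varepsilon)$, and Lemma A.1 evaluates $[sf]$. ∎

### A.2. The unsmoothed estimator

The linear term in the next lemma is the classical one for bivariate rank statistics [12]. We also need the mean and the mean square of the remainder.

**Lemma A.3.** *For every copula, $A_n-A=\bar h+\mathcal R_n$, where $\bar h=n^{-1}\sum_ih(U_i,V_i)$ and $\mathsf E\mathcal R_n^2\le Kn^{-2}$. Under Assumption 1, $n\mathsf E\mathcal R_n\to c(p)$.*

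*Proof.* Put $\delta_i=\widehat U_i-U_i$ and $I_i=\mathbf 1\{U_i\le p\}$, and write $\psi(\widehat U_i)=\psi(U_i)-I_i\delta_i+t_i$. Then

$$
0\le t_i\le\Delta_n\mathbf 1\{|\widehat U_i-p|\le\Delta_n\},\qquad \frac1n\sum_it_i\le\Delta_n(2\Delta_n+1/n).
$$

Use primes for the second coordinate. Up to an error of at most $K\Delta_n^2(\Delta_n+1/n)$, the statistic $A_n$ equals

$$
\frac1n\sum_i\psi(U_i)\psi(V_i)-\frac1n\sum_i\{I_i\delta_i\psi(V_i)+I_i'\delta_i'\psi(U_i)\}+\frac1n\sum_i\{t_i\psi(V_i)+t_i'\psi(U_i)+I_iI_i'\delta_i\delta_i'\}.
$$

The last average is $O(1/n)$ in $L^2$. The middle one is a V-statistic of degree two with bounded kernel, so it differs from its Hoeffding projection [4] by $O(1/n)$ in $L^2$. The projection of $n^{-1}\sum_iI_i\delta_i\psi(V_i)$ is $n^{-1}\sum_k\int_0^pg_1(u)(\mathbf 1\{U_k\le u\}-u)\,du$. This proves the first assertion.

Given $(U_1,V_1)$, the conditional mean of $n\delta_1$ is $1-U_1$. That of $n\delta_1\delta_1'$ is $C(U_1,V_1)-U_1V_1+O(1/n)$. Moreover,

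$$
\mathsf Et_1=[\psi]-\frac{p^2}2+\frac1n\int_0^p(1-u)\,du=\frac{p(1-p)}{2n}+O(n^{-2}).
$$

The variable $t_1$ depends only on $U_1,\dots,U_n$ and vanishes unless $|U_1-p|\le\Delta_n$. Continuity of $g_1$ therefore gives $n\mathsf E\,t_1\psi(V_1)=n\mathsf E\,t_1g_1(U_1)\to p(1-p)g_1(p)/2$. Collecting terms,

$$
n\mathsf E\mathcal R_n\to\frac{p(1-p)}2g(p)-\int_0^p(1-u)g(u)\,du+\int_{[0,p]^2}(C-\Pi)\,dC=c(p).\qquad∎
$$

Let $U_{r:n}$ be the $r$th order statistic, with density $f_r=nP_{r-1,n-1}$. Let $V_{[r]}$ be its concomitant, and let $\widehat V_{[r]}$ be the normalized rank of $V_{[r]}$; such ranks were studied in [2]. Define

$$
\Gamma_n(r)=n\,\mathsf E\{\psi(\widehat V_{[r]})\,\bar h\},\qquad \Theta_n(r)=\int_0^1g_1H_1f_r' .
$$

**Lemma A.4.** *For every copula, $|\Gamma_n(r)-\Theta_n(r)|\le K$. Under Assumptions 1 and 2, $|\Gamma_n(r)|\le K$, and $\Gamma_n(r)\to\gamma_1(u)$ whenever $r/n\to u\in(0,1)$.*

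*Proof.* Write $\Gamma_n(r)=J_1+J_2$, where $J_1=n\mathsf E\{\psi(V_{[r]})\bar h\}$. Condition on $U_{r:n}=x$ and $V_{[r]}$. The other observations then form a sample of size $r-1$ conditioned on $U<x$, and a sample of size $n-r$ conditioned on $U>x$. The conditional mean of the sum of their values of $h$ is

$$
H_1(x)\Big(\frac{r-1}x-\frac{n-r}{1-x}\Big)=H_1(x)\frac{f_r'(x)}{f_r(x)} .
$$

Thus

$$
J_1=\int_0^1\mathsf E\{h\,\psi(V)\mid U=x\}f_r(x)\,dx+\Theta_n(r).
$$

Also $|J_2|\le n\|\Delta_n\|_2\|\bar h\|_2\le K$, which proves the first assertion.

Under the two assumptions, integration by parts gives

$$
J_1=\int_0^1\big[\mathsf{Cov}\{h,\psi(V)\mid U=x\}-g_1'(x)H_1(x)\big]f_r(x)\,dx .
$$

The bracket is bounded and continuous, so $J_1$ is bounded and converges to its value at $u$.

For $J_2$, represent $V_{[i]}=\mathcal V(U_{i:n},\zeta_i)$. Here $\mathcal V(x,\cdot)$ is the quantile function of $\dot C_1(x,\cdot)$, and the $\zeta_i$ are independent uniform variables, independent of the $U_i$. Put $V^\circ=\mathcal V(u,\zeta_r)$. By Assumption 1, $V^\circ$ has a fixed continuous distribution function and $V_{[r]}-V^\circ\to0$ in probability.

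Let $\mathbb B_n$ be the uniform empirical process of the $V_i$, and put $Z_n=\sqrt n\,\bar h$. Outside the event $|V_{[r]}-p|\le\Delta_n$, whose probability tends to zero,

$$
\sqrt n\{\psi(\widehat V_{[r]})-\psi(V_{[r]})\}=-\mathbf 1\{V_{[r]}\le p\}\,\mathbb B_n(V_{[r]}).
$$

Replacing $\zeta_r$ by an independent copy changes $\mathbb B_n$ and $Z_n$ by $O(n^{-1/2})$. It produces a pair $(\mathbb B_n',Z_n')$ that has the same law and is independent of $V^\circ$. By asymptotic equicontinuity of $\mathbb B_n$, the integrand of $J_2$ equals $-\mathbf 1\{V^\circ\le p\}\mathbb B_n'(V^\circ)Z_n'+o_{\mathsf P}(1)$. Both variables are bounded in $L^2$, and $\mathsf E\,\mathbb B_n'(v)Z_n'=H_2(v)$. Hence $J_2\to-\mathsf E[\mathbf 1\{V\le p\}H_2(V)\mid U=u]$. ∎

### A.3. The risk expansions

**Lemma A.5.** *Let $m\to\infty$, and let $e$ be any deterministic function on the rank grid with*

$$
|e|\le K(m^{-1/2}w+\varepsilon).\tag{A.2}
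$$

*Put $A_n^e=n^{-1}\sum_i(\psi+e)(\widehat U_i)(\psi+e)(\widehat V_i)$ and $\mathcal E=\mathsf E(A_n^e-A)^2-\mathsf E(A_n-A)^2$. Under Assumptions 1 and 2, $|\mathcal E|\le K\varepsilon^2$ and*

$$
\mathcal E=[eg]^2+\frac2n\{c(p)[eg]+[e\gamma]\}+o(\varepsilon^2).
$$

*Proof.* **Step 1: estimates valid for every copula.** Condition (A.2) gives $[|e|]\le K\varepsilon$ and $\max|e|\to0$. Write $A_n^e-A_n=S=S_1+S_2+S_3$, where

$$
S_1=\frac1n\sum_re(r/n)\psi(\widehat V_{[r]}),\qquad S_3=\frac1n\sum_ie(\widehat U_i)e(\widehat V_i),
$$

and $S_2$ is the counterpart of $S_1$ with the coordinates exchanged. Then $|S|\le K\varepsilon$ and

$$
\mathcal E=\mathsf ES^2+2\mathsf E(S\mathcal R_n)+2\mathsf E(S\bar h).\tag{A.3}
$$

Replacing $\widehat V_{[r]}$ by $V_{[r]}$ changes $S_1$ by at most $K\varepsilon\Delta_n$. Given the $U_i$, the concomitants are independent, so the resulting sum has conditional variance at most $[e^2]/n=o(\varepsilon^2)$. Therefore

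$$
S_1=\frac1n\sum_re(r/n)g_1(U_{r:n})+o_{L^2}(\varepsilon).\tag{A.4}
$$

With $W_n=n^{-1}\sum_iw(\widehat U_i)w(\widehat V_i)\le[w]$, we also have

$$
|S_3|\le K(\varepsilon^2+W_n/m)\le K(\varepsilon^2+m^{-3/2}).\tag{A.5}
$$

Thus $S_3=o(\varepsilon)$ and $|\mathsf E(S_3\bar h)|\le K\varepsilon^2$. The last bound improves to $o(\varepsilon^2)$ if $m/n\to0$, if $m/n\to\infty$, or if $p=1$.

**Step 2: the term $S_3$ when $m\asymp n$ and $p<1$.** Fix $T\ge1$ and consider the square $(p-T/\sqrt n,\,p+T/\sqrt n]^2$. Points outside it contribute $O(T^{-2})$ to $\sqrt nW_n$. Its $C$-measure is $o(n^{-1/2})$, because $C$ is differentiable at $(p,p)$. By asymptotic equicontinuity of $\sqrt n(C_n-C)$, its $C_n$-measure is $o_{\mathsf P}(n^{-1/2})$. The bounded variable $\sqrt nW_n$ therefore tends to zero in $L^2$. By (A.5) and a subsequence argument, $\mathsf E(S_3\bar h)=o(\varepsilon^2)$ in all cases.

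**Step 3: the main terms.** By (A.2), for small fixed $\delta>0$, the indices with $r/n\notin[\delta,1-\delta]$ contribute at most $K\delta\varepsilon+o(\varepsilon)$ to $[|e|]$. Uniformly over the other indices, $\|g_1(U_{r:n})-g_1(r/n)\|_2\to0$ and, by Lemma A.4, $\Gamma_n(r)-\gamma_1(r/n)\to0$. Both differences are bounded for all $r$. Using (A.4) and $n\mathsf E(S_1\bar h)=n^{-1}\sum_re(r/n)\Gamma_n(r)$, and arguing likewise for $S_2$, we obtain

$$
S=[eg]+o_{L^2}(\varepsilon),\qquad \mathsf E(S\bar h)=\frac{[e\gamma]}n+o(\varepsilon^2),\qquad |\mathsf E(S\bar h)|\le K\varepsilon^2 .
$$

Substitute these estimates in (A.3) and apply Lemma A.3. ∎

*Proof of Theorem 2.2.* The function $e$ of Lemma A.2 satisfies (A.2). By (A.1), $[eg]=b_\sigma/m+o(\varepsilon)$ and $[e\gamma]=\mu_\sigma/m+o(\varepsilon)$. Integrate the expansion of Lemma A.5 against $\omega$, using dominated convergence. ∎

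*Proof of Theorem 2.1.* Here $\varepsilon\sim1/m$ and the sequence is nonresonant. We use the function $e$ of Lemma A.2 and only those estimates above that hold for every copula.

**Step 1: Lebesgue points.** For each $u$, the values $g_1(u)$ and $g_2(u)$ are $1$-Lipschitz in $p$. A point that is a Lebesgue point of these functions for all rational thresholds is therefore one for all thresholds. Hence almost every $p$ is a Lebesgue point of its own functions $g_1$ and $g_2$. Since $\nu$ is regular, it suffices to treat such $p$ and $p=1$.

If $F$ is bounded with Lebesgue point $p$, and $N\in\{n-1,n\}$, then

$$
\frac{\sqrt m}n\sum_{r\le N}w(r/n)\,\mathsf E|F(U_{r:N})-F(p)|\to0.\tag{A.6}
$$

Indeed, for $T\ge1$, the indices with $|r/n-p|>T/\sqrt m$ contribute $O(1/T)$. For the other indices, $\mathsf P(|U_{r:N}-p|>2T/\sqrt m)\le Km/n\to0$. The densities of the order statistics sum to $N$, so the remaining contribution is at most $\sqrt m\int_{|u-p|\le2T/\sqrt m}|F(u)-F(p)|\,du\to0$. For $p=1$, (A.6) is trivial.

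**Step 2: the size of $S$.** Choose a continuous $\tilde g$ with $\tilde g(p)=g_1(p)$ and $\|\tilde g-g_1\|_{L^1}\le\eta$. By (A.2) and (A.6), replacing $g_1$ by $\tilde g$ in (A.4) changes $mS_1$ by at most $K\eta+o(1)$ in $L^1$. After this replacement, (A.1) gives the limit $L_0\tilde g$, which is within $\eta$ of $L_0g_1$. The same argument applies to $S_2$. Since $mS$ is bounded, $mS\to b_0(p)$ in $L^2$.

In (A.3), the terms $\mathsf E(S\mathcal R_n)$ and $\mathsf E(S_3\bar h)$ are $o(m^{-2})$. By Lemma A.4 and symmetry, it remains to prove

$$
\frac1n\sum_re(r/n)\Theta_n(r)=o(n/m^2).\tag{A.7}
$$

**Step 3: three bounds on $\Theta_n$.** We claim that

$$
|\Theta_n(r)|\le K\sqrt n,\qquad \Big|\sum_{r\le k}\Theta_n(r)\Big|\le Kn,\qquad \sum_{r<n}|\Theta_n(r+1)-\Theta_n(r)|=o(n).\tag{A.8}
$$

The first follows from $|H_1(u)|\le Ku(1-u)$ and $u(1-u)f_r'(u)=\{r-1-(n-1)u\}f_r(u)$. The second holds because $n^{-1}\sum_{r\le k}f_r$ is monotone with values in $[0,1]$.

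For the third, note that $f_r-f_{r+1}=P_{r,n}'$ and

$$
u^2(1-u)^2P_{r,n}''(u)=\{(r-nu)^2-(1-2u)(r-nu)-nu(1-u)\}P_{r,n}(u).
$$

The binomial mean absolute deviation is at most $2nu(1-u)$, so $u(1-u)\sum_r|P_{r,n}''(u)|\le4n$. Hence

$$
\sum_r\Big|\int_0^1u(1-u)\chi(u)P_{r,n}''(u)\,du\Big|\le4n\|\chi\|_{L^1}.
$$

If $\chi$ is smooth with compact support in $(0,1)$, two integrations by parts show that the left side is $O(1)$. Approximating the bounded function $g_1H_1/\{u(1-u)\}$ in $L^1$ by such functions proves the claim.

**Step 4: proof of (A.7).** We treat the three parts of $e$ in turn. By (A.8), $\varrho$ contributes $O(\sqrt n\,m^{-3/2})=o(n/m^2)$.

Next,

$$
(m+1)s(r/n)=\{(r/n-1/2)-(y_r-1/2)\}\,\mathbf 1\{r/n\le p\}.
$$

The first part has bounded variation, so it contributes $O(1/m)$ by the second bound in (A.8). For the second part, divide the indices into blocks on which $\lceil mr/n\rceil$ is constant. On each block, $y_r$ is an arithmetic progression whose endpoints are within $m/n$ of $1$ and $0$. The block means of $y_r-1/2$ are thus $O(m/n)$, and they contribute $O(n^{-1/2})=o(n/m^2)$. After subtracting the block means, all partial sums are $O(n/m)$. Summation by parts and (A.8) show that this remainder also contributes $o(n/m^2)$.

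Finally, differentiating a Bernstein polynomial shows that $\kappa$ contributes

$$
\sum_{r<n}\Big\{\kappa\Big(\frac{r+1}n\Big)-\kappa\Big(\frac rn\Big)\Big\}\,\mathsf E(g_1H_1)(U_{r:n-1}).
$$

The increments are bounded by $Kw(r/n)/n$, and their sum is $O(1/n)$. Since $H_1$ is continuous, (A.6) applies to $F=g_1H_1$. The contribution is therefore $o(m^{-1/2})$, which is $o(n/m^2)$ because $m=O(n^{2/3})$.

This proves $m^2\mathcal E\to b_0(p)^2$ for $\nu$-almost every $p$. The same estimates, with $O$ in place of $o$, are uniform in $p$. Dominated convergence gives the expansion.

For the last assertion, $b_0(1)=2\mathsf E\{(U-1/2)(1-V)\}=-\rho_S/6$ and $|b_0(p)-b_0(1)|\le K(1-p)$. ∎

### A.4. The optimal degree

*Proof of Proposition 3.1.* Suppose that $C$ is concave in each argument; the convex case reverses all inequalities. Then $C\ge\Pi$, so $\rho_S>0$, and the last line of the preceding proof gives $\alpha_0>0$. Jensen's inequality gives

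$$
B_m(C)(u,v)\le\sum_kC(k/m,v)P_{k,m}(u)\le C(u,v).
$$

For $0<u<1$, the last inequality is strict unless $C(\cdot,v)$ is affine. Since $C\ne\Pi$, the integral of $B_m(C)-C$ over $[0,p]^2$ is negative for all $p$ near $1$. ∎

*Proof of Theorem 3.2.* As $q+|j|\to\infty$, we have $\int\sigma_{q,j}f\to0$ for every integrable $f$. Hence $(\alpha_{\sigma_{q,j}},\beta_{\sigma_{q,j}})\to(\alpha_0,\beta_0)$. Since $\alpha_0>0$, it follows that $\sup_{x\ge0}\{-Q_{\sigma_{q,j}}(x)\}\to\mathcal G_*$. For fixed $(q,j)$, we have $\mathcal G_t\to0$ as $a\to\infty$. Thus $\mathcal T_\eta$ is finite and $\mathcal G(n)$ is bounded.

Put $\widehat{\mathcal G}_n=n^2\{\mathsf{MISE}_n(\infty)-\mathsf{MISE}_n(m_n^*)\}\ge0$. Apply Theorem 2.2 to the degrees $(an+j)/q$ with $t\in\mathcal T_\eta$ available. If $\beta_0>0$, apply it also to $\lfloor\lambda n\rfloor$ with $\lambda$ irrational and close to $1/x_0$. This gives $\widehat{\mathcal G}_n\ge\mathcal G(n)-2\eta$ for all large $n$.

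For the reverse inequality, Assumption 3 shows that $\mathsf{MISE}_n(m)$ has a positive limit for each fixed $m$. Hence $m_n^*\to\infty$. Along a subsequence with $m_n^*=o(n)$, Theorem 2.2 and $\alpha_0>0$ would give $\widehat{\mathcal G}_n\to-\infty$. So $n/m_n^*$ is bounded.

Every subsequence now has a further subsequence along which $n/m_n^*\to x$ and one of the following holds.

1. $x=0$. Then $\widehat{\mathcal G}_n\to0$.
2. $x>0$ and $m_n^*$ is nonresonant. Then $\widehat{\mathcal G}_n\to-Q_0(x)\le\mathcal G_*$.
3. $x>0$ and $m_n^*$ is resonant. Then $a_n\to q/x$, so $a_n$ is eventually constant. Thus $m_n^*=(an+j)/q$ for a fixed available $t$, and $\widehat{\mathcal G}_n\to\mathcal G_t\le\mathcal G(n)$.

This proves $\widehat{\mathcal G}_n=\mathcal G(n)+o(1)$. If $\beta_0>0$, then $\mathcal G(n)\ge\mathcal G_*>0$, which excludes the first case. This completes (i).

Along integers with $\mathcal G(n)\ge\mathcal G_*+\eta$, only the third case is possible. There $\mathcal G(n)$ takes finitely many values and tends to $\mathcal G_t$, so it eventually equals $\mathcal G_t$. An infinite sequence of exceptions to (ii) is therefore impossible. ∎

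*Proof of Theorem 3.3.* Put $\ell_j=\int_0^1\sigma_{1,j}\Phi$, so that $\ell_{-j}=-\ell_j$ for $j\ne0$. For $t=(a,q,j)$, let $x=q/a$ and $z(p)=\int_0^p\sigma_{q,j}\,g$. Substituting $b_\sigma=b_0-z$ and $\mu_\sigma=\mu_0-\int_0^p\sigma\gamma$ in $Q_\sigma$, and applying Fubini's theorem, gives

$$
\mathcal G_t-\mathcal G_*=\frac{2x}q\,\ell_j-\int\{(x-x_0)b_0-xz\}^2\,d\omega .\tag{A.9}
$$

(i) We first show that some $\ell_j$ is nonzero. This is the classical completeness argument for dilated sawtooth functions; see Wintner [17]. Let $\varphi_k=\int_0^1\Phi(u)\sin(2\pi ku)\,du$. The Fourier series of the sawtooth gives $\pi\ell_j=\sum_{k\ge1}\varphi_{kj}/k$ for $j\ge1$. The double series $\sum_{i,k}|\varphi_{ikj}|/(ik)$ converges by the Cauchy–Schwarz inequality and the divisor bound. If all $\ell_j$ with $j\ge1$ vanished, Möbius inversion would give $\varphi_j=0$ for all $j$, and $\Phi$ would be symmetric about $1/2$. We can therefore fix $j\ne0$ with $\ell_j>0$.

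For each large prime $q$, choose $a\ge1$ not divisible by $q$ with $|a-q/x_0|\le1$. Then $x-x_0=O(1/q)$ and $z=O(1/q)$. By (A.9),

$$
\mathcal G_t-\mathcal G_*=2x_0\ell_j/q+O(q^{-2})>0 .
$$

This triple is available on one residue class modulo $q$. By the Chinese remainder theorem, for a finite set of such primes, the integers at which none of the triples is available have density $\prod_q(1-1/q)$. This product can be made smaller than $\delta$. Take $\eta$ to be the least of the corresponding differences $\mathcal G_t-\mathcal G_*$.

(ii) The smoothness of the density makes $g$ and $\gamma$ Lipschitz on $(0,1)$, uniformly in $p$. Since $\nu$ is regular, $\Phi$ is absolutely continuous on $(0,1)$. For $j\ge1$, a primitive of $\sigma_{1,j}$ is $\operatorname{fr}(ju)\{1-\operatorname{fr}(ju)\}/(2j)$, which has mean $1/(12j)$. Integration by parts gives $|z|\le K/(q|j|)$ for $j\ne0$, and

$$
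j\ell_j\to\frac{\Phi(0+)-\Phi(1-)}{12}\ne0,\qquad |j|\to\infty .
$$

Fix a large integer $N$. Dirichlet's approximation theorem provides coprime $a,q\ge1$ with $q\le N$ and $|q/x_0-a|\le1/N$. Hence $|x-x_0|\le K/(qN)$. For any $n$, we can choose $j\equiv-an\pmod q$ with $N\le|j|<2N$ and with the sign of $\Phi(0+)-\Phi(1-)$. This triple is available at $n$. By (A.9), there is a constant $c_1>0$, independent of $n$ and $N$, such that

$$
\mathcal G_t-\mathcal G_*\ge\frac{c_1}{qN}-\frac K{(qN)^2}\ge\frac{c_1}{2N^2}
$$

once $N$ is large enough. With $\eta=c_1/(2N^2)$, Theorem 3.2(ii) applies to all large $n$. Finally, $\mathcal G(n)$ depends only on which triples of the finite set $\mathcal T_\eta$ are available, so it is periodic. ∎

*Proof of Theorem 3.4.* Write $\bar f(r/n)=n\int_{(r-1)/n}^{r/n}f$. The checkerboard scores are the cell averages of the scores in Lemma A.2. Their difference from $\psi$ is $e^{\rm cb}=\bar e+\bar\psi-\psi$. It satisfies (A.2), because $\kappa$ and $\psi$ are Lipschitz.

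Let $f$ be bounded and continuous on $(0,1)$. Then $[\bar ef]=\int_0^1e(u)f(\lceil nu\rceil/n)\,du$. In this integral, $m\kappa$ concentrates at $p$, and $\operatorname{fr}(-mu)$ converges weakly to $1/2$ along every sequence $m\to\infty$. Also, $\bar\psi-\psi$ equals $1/(2n)$ on cells below $p$ and vanishes on cells above $p$. Therefore

$$
[e^{\rm cb}f]=\frac{L_0f}m+\frac1{2n}\int_0^pf+o(\varepsilon).
$$

Lemma A.5 gives the expansion, with $\Lambda=\int\{d(p)^2+2c(p)d(p)+\int_0^p\gamma\}\,\omega(dp)$. Under Assumption 3, fixed degrees are inconsistent, and the quadratic has the unique minimizer $(\beta^{\rm cb})_+/\alpha_0$ on $[0,\infty)$. The subsequence argument in the proof of Theorem 3.2 gives the convergence of $n/m_n^{\rm cb}$.

Now take $p=1$. Then $b_0=-\rho_S/6$, and $\int(C-\Pi)\,dC=\tau/4-\rho_S/12$ gives $c+d=(\tau-\rho_S)/4$. We have $\sum_r\Gamma_n(r)=0$, while Lemma A.3 gives

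$$
\frac1n\sum_r\psi(r/n)\Gamma_n(r)=n\mathsf E(A_n\bar h)\to\mathsf{Var}(h).
$$

By Lemma A.4, $\int\gamma=0$ and $\int(1-u)\gamma(u)\,du=2\mathsf{Var}(h)$. Hence $\mu_0=-2\mathsf{Var}(h)=-\varsigma^2/72$, and the formula follows. ∎

### A.5. The examples

*Proof of Proposition 4.1.* The smoothness conditions are immediate, and Proposition 3.1 gives Assumption 3. Let $g^\circ$, $b^\circ$ and $\alpha^\circ$ be the values of $g$, $b_0$ and $\alpha_0$ for $C^\circ$. Integration by parts gives

$$
b^\circ(p)=\frac12\int_0^pu(1-u)(g^\circ)'(u)\,du .
$$

Since $g^\circ$ is monotone in $u$, in the same direction for all $p$, the function $b^\circ$ has constant sign. It is nonzero near $p=1$.

For the mixture, $b_0=\theta b^\circ$ and $\alpha_0=\theta^2\alpha^\circ$. The functions $g$, $\gamma$ and $c$ are polynomials in $\theta$ with bounded coefficients. By (4.1), as $\theta\downarrow0$,

$$
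\beta_0\to\beta^\Pi=\int D(p)\Big(\frac{p^2}2-\frac{p^3}3\Big)\omega(dp)>0 .
$$

Thus $1/x_0\asymp\theta^2$. Finally, $\Phi(1-)=0$, whereas $\theta\,\Phi(0+)\to(\beta^\Pi/\alpha^\circ)\int p^2b^\circ(p)\,\omega(dp)\ne0$. ∎

*Proof of Proposition 4.2.* Assumptions 1–3 hold and $\omega=144\,\delta_1$. With $\xi=1-2u$ and $\xi'=1-2v$, the copula density is $1+\xi\xi'$. Direct integration gives

$$
g=1+\frac\xi3,\qquad h=\frac{\xi\xi'}4-\frac{\xi^2+\xi'^2}{24},\qquad H_1=\frac{\xi-\xi^3}{144}.
$$

The three terms in the definition of $\gamma_1$, with their signs, are

$$
\frac\xi{24}-\frac{\xi^3}{72}-\frac\xi{540},\qquad \frac{\xi-\xi^3}{432},\qquad -\frac\xi{1080}.
$$

Hence

$$
\gamma=\frac{89}{1080}\xi-\frac7{216}\xi^3,\qquad b_0=-\frac1{18},\qquad c=-\frac{19}{36},\qquad \mu_0=-\frac{17}{1620}.
$$

It follows that $\beta_0<0$ and $\mathcal G_*=0$. Let $t=(a,q,j)$, $x=q/a$ and $\sigma=\sigma_{q,j}$.

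Suppose first that $j\ne0$. The integrals of $\sigma_{1,j}$ against $1$, $\xi$ and $\xi^3$ are $0$, $1/(6j)$ and $1/(6j)-1/(15j^3)$. With $y=x\{1+1/(qj)\}\ge0$, we obtain

$$
xb_\sigma=yb_0,\qquad x\mu_\sigma=y\mu_0+\frac{7x(1-j^{-2})}{3240\,qj}.
$$

The last term vanishes if $|j|=1$. Otherwise $x\le2y$, and its absolute value is at most $7y/3240$. Therefore $Q_\sigma(x)/144\ge y(190-68-14)/3240\ge0$, so $\mathcal G_t\le0$.

If $j=0$, then $b_\sigma=b_0+1/(2q)$ and $\mu_\sigma=\mu_0$. This gives

$$
9\,\mathcal G_t=361-\Big(19-\frac{18}a+2x\Big)^2+\frac{136}5x .
$$

For $a\ge2$, the right side is less than $361$. For $a=1$, it is concave in $q$ and takes the following values.

| $q$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $9\,\mathcal G_{(1,q,0)}$ | 379.2 | 390.4 | 393.6 | 388.8 | 376 |

The triple $(1,q,0)$ is available exactly when $q$ divides $n$, and $q=2$ is available whenever $q=4$ is. The unique best available triple therefore has $q=3$ if $3$ divides $n$, $q=2$ for the other even $n$, and $q=1$ otherwise. Theorem 3.2(ii) completes the proof. ∎
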